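# When Can the Best Filter Be Matched? Soft-Filtered Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtered prediction-powered inference (Xu and Sun, 2026) applies a prediction-based correction only on a chosen region of the covariate space. Its guarantee concerns one particular region, and attaining it requires a consistent regression estimate and a margin condition. We construct unbiased estimators whose finite-sample variance competes with that of every measurable region at once. No margin condition is needed, and the regression estimate may be inconsistent: it suffices that its error is at most a quarter of the weighted prediction. The quarter is sharp. For every bounded class of regression functions and every bounded prediction model, we determine the exact limit of the minimax excess risk over the best filter. The limit is an explicit function of the scale at which the fat-shattering dimension becomes infinite. For Hölder classes we obtain the minimax rate, which can be much faster than the regression rate. We also give confidence intervals and an extension to generalized linear models.

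## 1 Introduction

Pretrained models supply cheap predictions in many problems where labels are costly. Prediction-powered inference (PPI; Angelopoulos et al., 2023a) uses a small labeled sample to remove the bias of such predictions. PPI++ (Angelopoulos et al., 2023b) adds a global weight that reflects their quality.

Quality often varies with the covariates. Xu and Sun (2026) therefore proposed filtered PPI (FPPI), which keeps a prediction only where its sign agrees with that of the centered regression function. They showed that this region improves on PPI++. They also asked which region gives the largest improvement, and argued that finding a good region is easier than estimating the regression function.

The second point is essential. With a consistent regression estimate one can already reach the semiparametric efficiency bound, which no filter beats. Filtering therefore matters most when the regression function can be learned only slowly or only in part. We ask:

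> *How much must be learnable about the regression function for an estimator to be as precise as the best filter?*

### 1.1 Motivating Examples

We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$, and independent covariates $\widetilde X_j$, $j\le N$, with the same marginal law. The target is $\theta^\star=\mathbb EY$, the prediction model $f$ is fixed, and $m(x)=\mathbb E(Y\mid X=x)$. The FPPI estimator with weight $\lambda$ and region $\mathcal S$ is
$$
\widehat\theta_{\rm FPPI}(\lambda,\mathcal S)=\bar Y+\lambda\Big\{\frac1N\sum_{j=1}^N(f\mathbf 1_{\mathcal S})(\widetilde X_j)-\frac1n\sum_{i=1}^n(f\mathbf 1_{\mathcal S})(X_i)\Big\}.\tag{1}
$$
Put $\rho=N/(n+N)$, $g_\lambda=\lambda f/\rho$ and $V_{\rm eff}=\operatorname{Var}(Y)-\rho\operatorname{Var}(m)$. Then $V(\lambda,\mathcal S):=n\operatorname{Var}\widehat\theta_{\rm FPPI}(\lambda,\mathcal S)$ satisfies
$$
\begin{aligned}
V(\lambda,\mathcal S)&=\operatorname{Var}(Y)+\rho\operatorname{Var}(g_\lambda\mathbf 1_{\mathcal S})-2\rho\operatorname{Cov}(Y,g_\lambda\mathbf 1_{\mathcal S})\\
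&=V_{\rm eff}+\rho\operatorname{Var}(m-g_\lambda\mathbf 1_{\mathcal S}).
\end{aligned}\tag{2}
$$
In both examples $X=(s,z)$, where $s$ is a uniform sign independent of $z$. We take $f(X)=s$ and $m(X)=1/2+s\,a(z)$.

**Example 1 (The sign region can lose almost all of the gain).** Let $z=0,1,2$ with probabilities $\delta,1-2\delta,\delta$, and let $a(z)=1/2,\delta/2,-\delta/2$ respectively. With its best weight, the sign region $\{z\ne2\}$ lowers $V$ below $\operatorname{Var}(Y)$ by $\rho\delta^2(1-\delta)$. The region $\{z=0\}$ lowers it by $\rho\delta/4$. The ratio tends to zero with $\delta$.

**Example 2 (A half weight can beat an oracle).** Let $z$ be uniform on $[0,3]$ and let $0<\gamma<b/2\le1/4$. Set $a=0$ on $[0,1)$, $a=b$ on $[1,2)$ and $a=b/2+\gamma\xi(z)$ on $[2,3]$, where $\xi$ is an arbitrary unknown sign function. Consider weights $w(z)$ equal to $0$ on the first interval and $1$ on the second. The residual variance $\operatorname{Var}(m-bfw)$ is

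- $(b/2-\gamma)^2/3$ for the oracle filter, which keeps the part of $[2,3]$ where $\xi=1$;
- $(b^2/4+\gamma^2)/3$ for a filter that guesses $\xi$ wrongly on half of $[2,3]$;
- $\gamma^2/3$ if $w=1/2$ on $[2,3]$.

The half weight uses no knowledge of $\xi$. It is at least as good as the oracle exactly when $\gamma\le b/4$.

### 1.2 Our Contributions and Related Work

We show that the threshold in Example 2 governs the general problem.

- **The best region.** Theorem 1 identifies the region of smallest variance for each weight.
- **A finite-sample guarantee against all regions.** Theorem 2 turns any regression estimate into an unbiased estimator that competes with every measurable region. It pays only for regression errors larger than $|g_\lambda|/4$. Theorem 3 shows that a finite dimension $d$ at this single scale gives an excess of order $d\log^3n/n$.
- **The exact minimax limit.** Theorem 4, our main result, gives the limiting minimax excess over the best filter for every regression class, among all estimators. If $|f|\equiv1$ and $n/N\to r$, it equals
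$$|\lambda|\Big(\gamma_*-\frac{(1+r)|\lambda|}{4}\Big)_+,$$
where $\gamma_*$ is the critical fat-shattering scale of the class.
- **Rates faster than regression.** Theorem 5 gives the minimax rate over Hölder classes. It depends on how often $f$ is close to zero, and no margin condition on $m$ enters.

**Related work.** The bound $V_{\rm eff}$ and its attainment with a consistent regression estimate are known (Robins et al., 1994; Zhang et al., 2019; Ji et al., 2025). Methods that do without consistency use restricted families of corrections: fixed strata (Fisch et al., 2024), trees (Kher et al., 2025), monotone transformations (van der Laan and van der Laan, 2026) or splines of an index (Lu et al., 2026). Our comparison class, all measurable regions, is unrestricted.

Mani et al. (2025) compute the finite-sample cost of estimating $\lambda$. Mou et al. (2022) bound the excess over the efficient variance by the squared regression error, and prove lower bounds up to constant factors. Theorem 4 gives exact constants in the semi-supervised problem. Theorem 5 shows that no comparison with $V_{\rm eff}$ can yield our rates.

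Several tools are borrowed. That hedging on hard cases can replace a margin condition was shown for classification with abstention by Bousquet and Zhivotovskiy (2019) and Neu and Zhivotovskiy (2020). We use exponential weights and their averaging (Vovk, 1990; Juditsky et al., 2008), and sequential fitting as in Luedtke and van der Laan (2016). Lemma A3 and its proof are due to Alon et al. (2021). The critical scale and sup-norm covers at that scale appear in Aiyer et al. (2026). Lemma A4 adapts such covers to a variable radius, and its second part is in the spirit of Alon et al. (1997). Hiding a random partition in the covariates goes back to Robins and Ritov (1997).

**Notations.** We write $a_+=\max(a,0)$, and $\operatorname{clip}(a)$ for the point of $[0,1]$ nearest to $a$. Inside $\mathbb E$, $\operatorname{Var}$ and the $L^2$ norm $\|\cdot\|$, functions on the covariate space $\mathcal X$ are evaluated at a fresh copy of $X$. Throughout, $n,N\ge2$. Constants $C$ depend only on the parameter $\sigma$ below unless stated otherwise.

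## 2 Preliminaries

PPI++ is (1) with $\mathcal S=\mathcal X$. Let $\lambda^\star_{\mathcal S}$ minimize $V(\cdot,\mathcal S)$. For centered $f$ with $\operatorname{Cov}(Y,f)\ge0$, Theorem 2 of Xu and Sun (2026) shows that the sign region
$$\mathcal S_0=\{x:(m(x)-\theta^\star)f(x)>0\}$$
satisfies $V(\lambda^\star_{\mathcal S_0},\mathcal S_0)\le V(\lambda^\star_{\mathcal X},\mathcal X)$, strictly outside degenerate cases.

Their Corollary 1 attains this variance asymptotically. It requires a regression estimate that is consistent and leave-one-out stable. It also requires a region error of order $o_p(n^{-1/2})$, which they derive from a margin condition. Their split-sample version drops the stability and rate requirements but gives up a fixed fraction of the labels.

We keep their noise assumption and take $f$ and $m$ bounded, as their proofs do. The particular bounds are a choice of scale.

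**Assumption 1.** We have $|f|\le1$ and $0\le m\le1$. For a known $\sigma>0$ and all real $u$, $\mathbb E[e^{u(Y-m(X))}\mid X]\le e^{u^2\sigma^2/2}$.

Assumption 1 is in force from now on.

## 3 Soft-Filtered Prediction-Powered Inference

Two questions organize this section.

**Q1:** Which region minimizes the variance?

**Q2:** When, and how fast, can an estimator match that variance?

### 3.1 Mean Estimation

The first question has an elementary answer.

**Theorem 1.** *For every $\lambda$,*
$$\min_{\mathcal S}V(\lambda,\mathcal S)=V_{\rm eff}+\rho\min_{c\in\mathbb R}\mathbb E\min\{(m-c)^2,(m-c-g_\lambda)^2\}.$$
*If $c$ attains the minimum on the right, then $\{g_\lambda\,(m-c-g_\lambda/2)>0\}$ is an optimal region.*

Thus the best filter chooses, at each $x$, whichever of $c$ and $c+g_\lambda(x)$ is closer to $m(x)$. The choice is difficult only near their midpoint. There both choices are poor, and an intermediate value does better than either.

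To quantify this, define
$$\phi(g,\gamma)=|g|\big(\gamma-|g|/4\big)_+=\big(\gamma^2-(\gamma-|g|/2)^2\big)_+.\tag{3}$$
This function is at most $\gamma^2$ and is nondecreasing in $\gamma$. It is Lipschitz on $\mathbb R\times[0,\Gamma]$ for every $\Gamma$. Given a pilot value $z$ and a radius $\gamma>0$, the *soft filter* is
$$\Psi(z;c,g,\gamma)=c+gw,\qquad w=\operatorname{clip}\Big(\frac12+\frac{\operatorname{sgn}(g)(z-c-g/2)}{2\gamma}\Big),\tag{4}$$
with $\Psi=c$ whenever $g=0$. The weight $w$ is the fraction of the interval $[z-\gamma,z+\gamma]$ on which the oracle would keep the prediction.

**Lemma 1.** *For all real $y$,*
$$(y-\Psi(z;c,g,\gamma))^2\le\min\{(y-c)^2,(y-c-g)^2\}+\phi(g,\gamma)+2|g|\,(|y-z|-\gamma)_+.$$

The offset and the weight are unknown, so we aggregate over them.

> **Algorithm 1 (Soft-filtered PPI).** The input is a radius function $\gamma(\cdot)$ and $K$ pilots. Each pilot supplies a value $z_t\in[0,1]$ for $X_t$ before $Y_t$ is seen.
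>
> 1. Take each pilot as an expert. For each pilot and each $b,c\in n^{-1}\mathbb Z\cap[-n-1,n+1]$, add two experts. With $g=bf(X_t)$, they forecast $\operatorname{clip}\Psi(z_t;c,g,|g|/4)$ and $\operatorname{clip}\Psi(z_t;c,g,\gamma(X_t))$.
> 2. Let $F_t$ be the weighted mean of the forecasts. An expert whose total squared error on $Y_1,\dots,Y_{t-1}$ is $\ell$ has weight proportional to $e^{-\eta\ell}$, where $\eta=1/(4+2\sigma^2)$.
> 3. Let $h_t(x)$ be the value of $F_t$ when $X_t=x$.
> 4. Return
> $$\widehat\theta=\bar Y+\frac\rho n\sum_{t=1}^n\Big\{\frac1N\sum_{j=1}^Nh_t(\widetilde X_j)-h_t(X_t)\Big\}.\tag{5}$$

#### 3.1.1 Case 1: An Arbitrary Regression Estimate

Let $\widehat m_t$ be any $[0,1]$-valued estimate computed from the first $t-1$ labeled pairs, and put $e_t=|\widehat m_t-m|$. Run Algorithm 1 with the single pilot $z_t=\widehat m_t(X_t)$ and $\gamma\equiv1$. Apart from fitting the pilot, this takes polynomial time.

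**Theorem 2.** *The estimator $\widehat\theta$ is unbiased. For all measurable $\mathcal S$ and all $|\lambda|\le\rho n$,*
$$n\operatorname{Var}\widehat\theta\le V(\lambda,\mathcal S)+\frac{2\rho}n\sum_{t=1}^n\mathbb E\,\phi(g_\lambda,e_t)+\frac{C\log n}n.\tag{6}$$
*Moreover,*
$$n\operatorname{Var}\widehat\theta\le V_{\rm eff}+\frac\rho n\sum_{t=1}^n\mathbb E\|e_t\|^2+\frac{C\log n}n.\tag{7}$$

The pair $(\lambda,\mathcal S)$ may depend on the unknown distribution. So (6) covers PPI++, the sign region and the optimal region together. Its middle term vanishes if $e_t\le|g_\lambda|/4$, even when the pilot never converges.

For a direct comparison, Assumption 2 of Xu and Sun (2026) requires $\mathbb P(e_t(x)\ge u)\le c_1e^{-c_2\alpha_tu^2}$ for small $u$, with $\alpha_t\to\infty$. Since $e_t\le1$, this holds for all $u$ after decreasing $c_2$. Integrating over $u>|g_\lambda(x)|/4$ bounds the middle term of (6) by
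$$\frac{4c_1}{c_2n}\sum_{t=1}^n\frac1{\alpha_t}\,\mathbb E\big[e^{-c_2\alpha_tg_\lambda^2/16}\mathbf 1\{g_\lambda\ne0\}\big].$$
Suppose that $f$ takes finitely many values, as the verdict of a language-model judge does, and that $\alpha_t$ grows like any positive power of $t$. Then for each fixed $\lambda$,
$$n\operatorname{Var}\widehat\theta\le\min_{\mathcal S}V(\lambda,\mathcal S)+O(\log n/n).$$
This uses no margin condition, stability or region recovery, and no labels are set aside.

#### 3.1.2 Case 2: An Arbitrary Regression Class

Let $\mathcal X$ be a standard Borel space and $\mathcal M$ a nonempty class of measurable functions $\mathcal X\to[0,1]$. Let $\mathcal P(\mathcal M)$ consist of all laws that satisfy Assumption 1 with $m\in\mathcal M$. The covariate law is arbitrary. As usual, we assume that the finite sets of patterns in Lemma A4(a) depend measurably on the covariates. This is automatic for countable $\mathcal M$.

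**Definition 1.** Let $\gamma:\mathcal X\to(0,1]$ be measurable. Points $x_1,\dots,x_d$ are *$\gamma$-shattered* if there are $s_1,\dots,s_d$ such that, for every $\omega\in\{\pm1\}^d$, some $m\in\mathcal M$ satisfies $\omega_i(m(x_i)-s_i)\ge\gamma(x_i)$ for all $i$. The supremum of such $d$ is $\operatorname{fat}_\gamma(\mathcal M)$.

For constant $\gamma$ this is the usual fat-shattering dimension.

**Theorem 3.** *Suppose $d=\operatorname{fat}_\gamma(\mathcal M)<\infty$. There is an unbiased estimator of the form (5) such that, for all $P\in\mathcal P(\mathcal M)$, all measurable $\mathcal S$ and all $|\lambda|\le\rho n$,*
$$n\operatorname{Var}\widehat\theta\le\min\big\{V(\lambda,\mathcal S)+\rho\,\mathbb E\phi(g_\lambda,\gamma),\ V_{\rm eff}+\rho\,\mathbb E\gamma^2\big\}+\frac{C(d+1)\log^3n}n.\tag{8}$$

Nothing is assumed about $\mathcal M$ below the scale $\gamma$. For instance, let $|f|\equiv1$ and let $\gamma$ be constant. By (2), an optimally weighted filter gains $\rho\operatorname{Var}(g_\lambda\mathbf 1_{\mathcal S})\le\rho g_\lambda^2$ over the sample mean. So $\phi(g_\lambda,\gamma)=0$ for every such filter whose gain is at least $16\rho\gamma^2$. The linear dependence on $d$ cannot be improved in general; see the remark after Lemma A5.

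We now show that the term involving $\phi$ is exact. For a nonempty set $\Lambda$ of weights, define the minimax excess risk
$$R_{n,N}(\Lambda)=\inf_{\widehat\theta}\ \sup_{P\in\mathcal P(\mathcal M)}\Big\{n\,\mathbb E(\widehat\theta-\theta^\star)^2-\inf_{\lambda\in\Lambda,\ \mathcal S}V(\lambda,\mathcal S)\Big\}.$$
The infimum is over all estimators, biased or not. Let $R^{\rm eff}_{n,N}$ be the same quantity with $V_{\rm eff}$ as the benchmark.

**Definition 2.** For $u\in[-1,1]$, the *critical scale* $\gamma_*(u)$ is the supremum of the constants $\gamma>0$ such that, for every $\delta>0$, the set $\{|f-u|<\delta\}$ contains arbitrarily large $\gamma$-shattered sets. It is zero if there is no such $\gamma$.

Informally, $\gamma_*(u)\le1/2$ is the resolution below which $m$ cannot be learned where the prediction is near $u$.

**Theorem 4 (Exact minimax limit).** *Let $\Lambda$ be bounded, and let $n\to\infty$ with $n/N\to r\in[0,\infty)$. For every $\mathcal M$, $f$ and $\sigma>0$,*
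$$R_{n,N}(\Lambda)\longrightarrow\sup_{\lambda\in\Lambda}\ \sup_{|u|\le1}\ |\lambda u|\Big(\gamma_*(u)-\frac{(1+r)|\lambda u|}4\Big)_+,\tag{9}$$
$$R^{\rm eff}_{n,N}\longrightarrow\sup_{|u|\le1}\frac{\gamma_*(u)^2}{1+r}.\tag{10}$$
*One sequence of unbiased estimators, not depending on $\Lambda$, attains both limits.*

The theorem has three consequences.

- First, the best filter of weight $\lambda\ne0$ can be matched uniformly over $\mathcal P(\mathcal M)$ if and only if $\gamma_*(u)\le(1+r)|\lambda u|/4$ for all $u\ne0$.
- Second, the efficiency bound can be matched uniformly if and only if $\gamma_*\equiv0$. Between these two conditions, matching the best filter is possible and uniform efficiency is not. This makes precise the view of Xu and Sun that filtering is the easier task.
- Third, the advantage depends on the weight. If $|f|\equiv1$ and $\Lambda$ contains $2\sup_u\gamma_*(u)/(1+r)$, then the limits (9) and (10) coincide.

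#### 3.1.3 Case 3: Smooth Regression Functions

For smooth classes both limits are zero, and the advantage appears in the rate. Let $\mathcal X=[0,1]^p$, and let $\mathcal M$ consist of the $[0,1]$-valued functions with $\beta$-Hölder norm at most $L$, where $\beta>0$ and $L\ge1$. Fix $\lambda\ne0$, $\kappa\ge0$ and $C_0\ge1$. Write $R^\kappa_{n,N}(f)$ for $R_{n,N}(\{\lambda\})$ with the supremum restricted to laws satisfying
$$\mathbb P(0<|f(X)|\le u)\le C_0u^\kappa\qquad\text{for all }u\in(0,1].\tag{11}$$
This condition does not involve the labels.

**Theorem 5.** *For $N\ge3n$ and all large $n$,*
$$\sup_{f:\,|f|\le1}R^\kappa_{n,N}(f)\asymp n^{-\frac{(2+\kappa)\beta}{(2+\kappa)\beta+p}}.$$
*In contrast, $R^{\rm eff}_{n,N}\gtrsim n^{-2\beta/(2\beta+p)}$, even for $f\equiv1$, which satisfies (11) for every $\kappa$. The constants depend only on $\beta,p,L,\kappa,C_0,\lambda,\sigma$.*

For every $\kappa>0$ the first rate is strictly faster than the regression rate. Its exponent tends to one as $\kappa\to\infty$, in any dimension.

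### 3.2 Asymptotic Normality

With a consistent pilot, Algorithm 1 recovers the known efficient limit. Without consistency the functions $h_t$ need not settle, so for intervals we freeze them early. Put $k=\lceil\sqrt n\rceil$ and $\bar h=k^{-1}\sum_{t\le k}h_t$, and define
$$\widetilde\theta=\frac1{n-k}\sum_{i>k}\{Y_i-\rho\bar h(X_i)\}+\frac\rho N\sum_j\bar h(\widetilde X_j),\qquad\widehat W=\frac{n}{n-k}s_1^2+\rho(1-\rho)s_2^2.$$
Here $s_1^2$ and $s_2^2$ are the unbiased sample variances of $\{Y_i-\rho\bar h(X_i)\}_{i>k}$ and $\{\bar h(\widetilde X_j)\}_{j\le N}$.

**Corollary 1.** *Let $n/N\to r\in[0,\infty)$.*

*(a) In Theorem 2, if $\mathbb E\|e_t\|^2\to0$, then $\sqrt n(\widehat\theta-\theta^\star)\xrightarrow{d}\mathcal N\big(0,\operatorname{Var}(Y)-\operatorname{Var}(m)/(1+r)\big)$.*

*(b) Take the functions $h_t$ of Theorem 3 and fix $v_0>0$. Uniformly over $P\in\mathcal P(\mathcal M)$ with $V_{\rm eff}\ge v_0$, over $\mathcal S$ and over $|\lambda|\le\rho n$,*
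$$\frac{\sqrt n(\widetilde\theta-\theta^\star)}{\widehat W^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad\mathbb E\widehat W\le V(\lambda,\mathcal S)+\rho\,\mathbb E\phi(g_\lambda,\gamma)+o(1).$$

The Wald interval in (b) therefore has uniformly correct asymptotic coverage. If $\gamma\le|g_\lambda|/4$, its expected length is asymptotically no larger than that of the best filter of weight $\lambda$.

### 3.3 Generalized Linear Models

Let $\mathcal X$ lie in the unit ball of $\mathbb R^p$, and let $\Theta$ be compact and convex. Take the working loss $A(x^\top\vartheta)-yx^\top\vartheta$, with $A\in C^3$ and $A''>0$. Fix $\kappa_0>0$. We consider the laws in $\mathcal P(\mathcal M)$ for which $\mathbb EXX^\top\succeq\kappa_0I$ and the equation $\mathbb E[X\{Y-A'(X^\top\vartheta)\}]=0$ has a root $\vartheta^\star\in\Theta$.

For a unit vector $v$, put
$$\mu(x)=A'(x^\top\vartheta^\star),\qquad\Sigma=\mathbb E[A''(X^\top\vartheta^\star)XX^\top],\qquad a(x)=v^\top\Sigma^{-1}x.$$
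Let $V_v(\lambda,\mathcal S)$ be the quantity (2) for the label $a(X)\{Y-\mu(X)\}$ and the prediction $a\,(f-\mu)$. Its limit is the asymptotic variance of the FPPI estimate of $v^\top\vartheta^\star$ given in Theorem 6 of Xu and Sun (2026).

**Corollary 2.** *Suppose $\operatorname{fat}_\gamma(\mathcal M)<\infty$ and $n/N\to r\in[0,\infty)$. There is an estimator $\widehat\psi$ such that*
$$n\,\mathbb E(\widehat\psi-v^\top\vartheta^\star)^2\le V_v(\lambda,\mathcal S)+\rho\,\mathbb E\big[a^2\phi\big(\lambda(f-\mu)/\rho,\gamma\big)\big]+o(1),$$
*uniformly over these laws, over $\mathcal S$ and over $\lambda$ in bounded sets.*

Summing over the coordinates gives the trace criterion of Xu and Sun. Each coordinate may be compared with its own best region.

**Remark.** The estimator of Theorem 3 is not claimed to be computationally efficient, and its logarithmic factors may not be optimal. For generalized linear models we prove only the upper bound.

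---

# Supplementary Materials

The auxiliary Lemmas A1–A5 are stated and proved in Section A.4.

## A.1 Proof of Examples

**Proof of Example 1.** By (2), the best weight gains $\rho\operatorname{Cov}^2(Y,f\mathbf 1_{\mathcal S})/\operatorname{Var}(f\mathbf 1_{\mathcal S})$. For a region defined by $z$, this equals $\rho(\mathbb E[a\mathbf 1_{\mathcal S}])^2/\mathbb P(\mathcal S)$. The pair $(\mathbb E[a\mathbf 1_{\mathcal S}],\mathbb P(\mathcal S))$ is $(\delta(1-\delta),1-\delta)$ for the first region and $(\delta/2,\delta)$ for the second. ∎

**Proof of Example 2.** We have $\operatorname{Var}(m-bfw)=\mathbb E(a-bw)^2$, and only $[2,3]$ contributes. There $|a-bw|$ is $b/2-\gamma$ for a correct guess, $b/2+\gamma$ for a wrong guess, and $\gamma$ for $w=1/2$. ∎

## A.2 Proof of Theorems

**Proof of Theorem 1.** In (2), write $\operatorname{Var}(m-g_\lambda\mathbf 1_{\mathcal S})=\min_c\mathbb E(m-c-g_\lambda\mathbf 1_{\mathcal S})^2$ and exchange the two infima. For fixed $c$, the stated region minimizes the integrand at every point. The resulting function of $c$ is continuous and tends to infinity with $|c|$, so it has a minimizer. ∎

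**Proof of Theorem 2.** The function $h_t$ depends only on the first $t-1$ labeled pairs, and $F_t=h_t(X_t)$. Hence $\mathbb E\|h_t-m\|^2=\mathbb E(F_t-m(X_t))^2$. Combine Lemma A1, Lemma A2(i)–(ii) with $k=n$ and $K=1$, and identity (2). ∎

**Proof of Theorem 3.** Fix $k\le n$. For covariates $x_1,\dots,x_k$, take as pilots the vectors of Lemma A4(a), so that $\log K\le Cd\log^2n$. Run Steps 1 and 2 of Algorithm 1 for $t\le k$ with radius $\gamma+1/n$. Denote the forecasts by $F^{(k)}_t(x_1,\dots,x_k;y_1,\dots,y_{t-1})$. Replace Step 3 by
$$h_k(x)=\frac1k\sum_{t=1}^kF^{(k)}_t(X_1,\dots,X_{t-1},x,X_t,\dots,X_{k-1};\,Y_1,\dots,Y_{t-1}).$$
This function depends only on the first $k-1$ labeled pairs.

When $x$ is a fresh covariate, the arguments of the $t$-th term have the law of $(X_1,\dots,X_k;Y_1,\dots,Y_{t-1})$, with $x$ in the role of $X_t$. Jensen's inequality gives
$$\mathbb E\|h_k-m\|^2\le\frac1k\sum_{t=1}^k\mathbb E\big(F_t^{(k)}-m(X_t)\big)^2.$$
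One pilot is within $\gamma(X_t)+1/n$ of $m(X_t)$ for all $t$. Apply Lemma A2(i) and (iii) to it. Replacing $\gamma+1/n$ by $\gamma$ in the resulting bounds costs $C/n$. Therefore
$$\mathbb E\|h_k-m\|^2\le\min\big\{\operatorname{Var}(m-g_\lambda\mathbf 1_{\mathcal S})+\mathbb E\phi(g_\lambda,\gamma),\ \mathbb E\gamma^2\big\}+\frac{C(d+1)\log^2n}k.\tag{12}$$
Average over $k\le n$ and use Lemma A1 and (2). ∎

**Proof of Theorem 4.** Note that
$$\rho\,\phi(\lambda u/\rho,\gamma)=|\lambda u|\big(\gamma-|\lambda u|/(4\rho)\big)_+,\qquad 1/\rho\to1+r.\tag{13}$$

*Step 1: Upper bound.* Fix $\varepsilon\in(0,1/2)$. For each $u$ there is $\delta_u\in(0,\varepsilon)$ such that the $(\gamma_*(u)+\varepsilon)$-shattered subsets of $\{|f-u|<\delta_u\}$ have bounded size. Finitely many of the intervals $(u-\delta_u,u+\delta_u)$ cover $[-1,1]$. Let $u(x)$ be the center of the first one that contains $f(x)$, and put $\gamma(x)=\gamma_*(u(x))+\varepsilon$.

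Splitting a shattered set according to the value of $u(x)$ shows that $d_\varepsilon=\operatorname{fat}_\gamma(\mathcal M)$ is finite. Since $\phi$ is Lipschitz,
$$\phi(g_\lambda(x),\gamma(x))\le\sup_u\phi(\lambda u/\rho,\gamma_*(u))+C\varepsilon(1+|\lambda|/\rho).$$
Also $\gamma(x)^2\le\sup_u\gamma_*(u)^2+2\varepsilon$. Apply Theorem 3 with $\varepsilon=\varepsilon_n\to0$ so slowly that $d_{\varepsilon_n}\le\sqrt n$ for large $n$. By (13), this gives both upper bounds.

*Step 2: A prior.* Fix $n,N,\lambda,u$ and put $g_0=\lambda u/\rho$. We will prove
$$R_{n,N}(\{\lambda\})\ge\rho\,\phi(g_0,\gamma_*(u))-\frac1{2\sqrt n},\qquad R^{\rm eff}_{n,N}\ge\rho\,\gamma_*(u)^2-\frac1{2\sqrt n}.\tag{14}$$
Together with (13) and $R_{n,N}(\Lambda)\ge R_{n,N}(\{\lambda\})$ for $\lambda\in\Lambda$, this completes the proof.

If $X$ is constant and $Y=m(X)$, both benchmarks vanish. So both minimax risks are nonnegative, and we may assume $\gamma_*(u)>0$.

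Fix a constant $\gamma\in(0,\gamma_*(u))$. For a large integer $j$, take the $2j$ points, the numbers $a<a'$ and the functions $m_T$ of Lemma A4(b). Put $\ell=a'-a\in[2\gamma,1]$. Draw a uniformly random $j$-element subset $T$ of the points and, independently, $\pi\sim\operatorname{Beta}(\sqrt n/2,\sqrt n/2)$. Given $(T,\pi)$:

- $X$ has mass $\pi/j$ on each point of $T$ and mass $(1-\pi)/j$ on each remaining point;
- $Y$ takes values in $\{a,a'\}$ and has conditional mean $m_T(X)$.

Let $Y^0=a+\ell\mathbf 1_T(X)$. Then $\mathbb P(Y\ne Y^0\mid X)\le1/(2\gamma j)$. A centered Bernoulli($q$) variable is sub-Gaussian with variance proxy $(1-2q)/\{2\log((1-q)/q)\}$ (Kearns and Saul, 1998), which tends to zero with $q$. Hence all these laws lie in $\mathcal P(\mathcal M)$ for large $j$.

Below, $o(1)$ refers to $j\to\infty$ with $n$ and $N$ fixed. It is uniform in $T$, $\pi$ and the estimator.

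*Step 3: The Bayes risk.* We may assume that the estimator takes values in $[0,1]$. Replacing $Y$ by $Y^0$ and $\theta^\star$ by $a+\ell\pi$ then changes its risk by $o(1)$.

Let $B\in\{0,1\}^{n+N}$ record which of the $n+N$ covariates fall in $T$. Given $(T,\pi)$, its entries are i.i.d. Bernoulli($\pi$). So $T$ is independent of $(\pi,B)$. Given $(\pi,B)$, the joint law of the covariates is therefore invariant under permutations of the $2j$ points. The covariates are distinct with conditional probability at least $1-(n+N)^2/j$.

Thus, up to $o(1)$ in total variation, the covariates form a uniformly random tuple of distinct points, independent of $(\pi,B)$. What remains is to estimate $a+\ell\pi$ from $n$ Bernoulli($\pi$) observations. Put
$$\epsilon=\frac1{\sqrt n+1},\qquad\tau=\mathbb E\,\pi(1-\pi)=\frac{1-\epsilon}4.$$
The beta-binomial Bayes risk for $\pi$ is $\tau/(n+\sqrt n)$. So the prior average of $n\,\mathbb E(\widehat\theta-\theta^\star)^2$ is at least $\tau\ell^2(1-\epsilon)-o(1)$.

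*Step 4: The benchmarks.* We claim that each benchmark is at most
$$\pi(1-\pi)(\ell^2-4\rho\Delta)+o(1),$$
where $\Delta=\phi(g_0,\gamma)$ for the best filter and $\Delta=\gamma^2$ for $V_{\rm eff}$.

For the latter, $V_{\rm eff}=(1-\rho)\ell^2\pi(1-\pi)+o(1)$ and $\ell\ge2\gamma$. For the former, take $\mathcal S=\emptyset$ if $\Delta=0$. Otherwise take $\mathcal S=T$ if $g_0>0$, and its complement if $g_0<0$. Since $|f-u|<1/j$ on the support, (2) gives
$$V(\lambda,\mathcal S)=\pi(1-\pi)\{\ell^2-\rho(2|g_0|\ell-g_0^2)\}+o(1).$$
Moreover $2|g_0|\ell-g_0^2\ge4|g_0|\gamma-g_0^2=4\Delta$, which proves the claim.

Since $\Delta\le1/4$ and $\ell\le1$, the prior average of the excess risk is at least
$$\tau(4\rho\Delta-\epsilon\ell^2)-o(1)\ge\rho\Delta-\epsilon/2-o(1).$$
Let $j\to\infty$ and then $\gamma\uparrow\gamma_*(u)$ to obtain (14). ∎

**Proof of Theorem 5.** Constants here may depend on all the parameters listed in the theorem. Note that $3/4\le\rho<1$.

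*Step 1: Upper bound.* Choose $\delta=2^{-J}\asymp n^{-1/(2+\kappa+p/\beta)}$. Partition $\mathcal X$ into the layers $A_j=\{2^{-j}<|f|\le2^{1-j}\}$ for $1\le j\le J$, and $A_{J+1}=\{|f|\le\delta\}$. On $A_j$ put $\gamma=\gamma_j=\min(1,|\lambda|)2^{-j}/4$.

The class $\mathcal M$ has a sup-norm $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-p/\beta}$ (Kolmogorov and Tikhomirov, 1959). Take as pilots all functions that agree on each $A_j$ with a member of the $\gamma_j$-net. Then
$$\log K\le C\sum_{j\le J+1}2^{jp/\beta}\le C\delta^{-p/\beta},$$
and some pilot is within $\gamma(x)$ of $m(x)$ everywhere.

The function $\phi(g_\lambda,\gamma)$ vanishes unless $0<|f|\le\delta$, and there it is at most $\delta^2$. By (11), Lemma A1 and Lemma A2(iii), Algorithm 1 has excess risk at most
$$C_0\delta^{2+\kappa}+C(\delta^{-p/\beta}+\log n)/n.$$
This is of the stated order.

*Step 2: Lower bound.* Now let $\delta=\varepsilon_0n^{-1/(2+\kappa+p/\beta)}$, $g=\lambda\delta/\rho$ and $Q=\delta^\kappa$. Place smooth bumps of height $g$ and width $C_1|g|^{1/\beta}$ on a grid, with disjoint supports. For a large constant $C_1$ and large $n$, every sum of distinct bumps has sup norm and Hölder norm at most $1/4$. There is room for $2J+1$ bumps with $J\ge c\delta^{-p/\beta}$, where $c$ does not depend on $\varepsilon_0$.

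Call the centers $x_0,\dots,x_{2J}$. Let $f=\delta$ at $x_1,\dots,x_{2J}$ and $f=1$ elsewhere. The covariate law in Lemma A5 then satisfies (11). Also
$$g^2(1+nQ/J)\le g^2+C\varepsilon_0^{2+\kappa+p/\beta}\le\sigma^2$$
for small $\varepsilon_0$ and large $n$. Lemma A5 gives the lower bound $g^2Q/16-C/n\gtrsim\delta^{2+\kappa}$.

In that lemma the benchmark equals $V_{\rm eff}$. Neither $V_{\rm eff}$ nor the law of the data involves $f$. So the construction with $\kappa=0$ proves the bound on $R^{\rm eff}_{n,N}$. ∎

## A.3 Proof of Corollaries

**Proof of Corollary 1.** (a) By Lemma A2(i), $n^{-1}\sum_t\mathbb E\|h_t-m\|^2\to0$. Lemma A1 then gives $\sqrt n(\widehat\theta-\widehat\theta_m)\to0$ in $L^2$. The central limit theorem applies to the two independent averages that make up $\widehat\theta_m$.

(b) Condition on the first $k$ pairs. Then $\sqrt n(\widetilde\theta-\theta^\star)$ is a sum of independent centered terms with total variance
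$$W=\frac n{n-k}\operatorname{Var}(Y-\rho\bar h)+\rho(1-\rho)\operatorname{Var}(\bar h).$$
Since $\operatorname{Var}(Y-\rho\bar h)+\rho(1-\rho)\operatorname{Var}(\bar h)=V_{\rm eff}+\rho\operatorname{Var}(\bar h-m)$, we have
$$v_0\le W\le\frac n{n-k}\big(V_{\rm eff}+\rho\|\bar h-m\|^2\big).$$
Because $\rho/N\le1/n$, the third absolute moments of the terms sum to $O(n^{-1/2})$. The Berry–Esseen theorem gives uniform asymptotic normality after division by $W^{1/2}$.

The statistic $\widehat W$ has conditional mean $W$ and conditional variance $O(1/n+1/N)$, so it may replace $W$. The bound on $\mathbb E\widehat W=\mathbb EW$ follows from Jensen's inequality and (12), averaged over the first $k$ indices. ∎

**Proof of Corollary 2.** Constants here may also depend on $p,A,\Theta$ and $\kappa_0$.

*Step 1: A preliminary fit.* Let $k=\lceil n^{2/3}\rceil$ and $\kappa_1=\kappa_0\inf_{x,\vartheta}A''(x^\top\vartheta)>0$. Let $\widetilde\vartheta$ minimize the average loss $L_k$ of the first $k$ pairs over $\Theta$. Let $\widetilde\Sigma$ be the Frobenius projection of $\nabla^2L_k(\widetilde\vartheta)$ onto the convex set $\{M\succeq\kappa_1I\}$, which contains $\Sigma$.

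Outside an event of probability $O(k^{-2})$, the empirical second moment of $X$ is at least $\kappa_0I/2$. Then $L_k$ is $(\kappa_1/2)$-strongly convex on $\Theta$, and
$$\|\widetilde\vartheta-\vartheta^\star\|_2\le4\|\nabla L_k(\vartheta^\star)\|_2/\kappa_1.$$
The gradient is an average of centered i.i.d. vectors with bounded fourth moments. Since $\Theta$ is bounded, $A''$ is locally Lipschitz and the projection is a contraction,
$$\mathbb E\|\widetilde\vartheta-\vartheta^\star\|_2^4+\mathbb E\|\widetilde\Sigma-\Sigma\|_F^4\le Ck^{-2}.\tag{15}$$

*Step 2: Reduction to a mean.* Condition on the first $k$ pairs. Put $\widetilde a(x)=v^\top\widetilde\Sigma^{-1}x$ and $\widetilde\mu(x)=A'(x^\top\widetilde\vartheta)$. Consider the label $\widetilde a\,(Y-\widetilde\mu)$, the prediction $\widetilde a\,(f-\widetilde\mu)$, the class $\{\widetilde a\,(m-\widetilde\mu):m\in\mathcal M\}$ and the radius $|\widetilde a|\gamma+1/n$.

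A set shattered by this class at this radius is $\gamma$-shattered by $\mathcal M$. After a shift of the label and a common rescaling by a fixed constant, Assumption 1 holds. Let $\widehat\theta'$ be the estimator of Theorem 3 computed from the remaining data, in the original scale. Set $\widehat\psi=v^\top\widetilde\vartheta+\widehat\theta'$.

By the score equation and Taylor's theorem, the conditional bias of $\widehat\psi$ is
$$v^\top(\widetilde\vartheta-\vartheta^\star)+v^\top\widetilde\Sigma^{-1}\mathbb E_X[X(\mu-\widetilde\mu)]=O\big(\|\widetilde\vartheta-\vartheta^\star\|_2^2+\|\widetilde\Sigma-\Sigma\|_F^2\big).$$
By (15) it contributes $O(n/k^2)=o(1)$ to the scaled risk.

The conditional variance is bounded by (8), with $n-k$ labels and $\rho'=N/(n-k+N)=\rho+o(1)$. For bounded $\lambda$ and uniformly in $\mathcal S$, the first bound in (8) is Lipschitz in $\rho'$ and, for the sup norm, in $\widetilde a$, $\widetilde\mu$ and the radius. By (15), replacing these by $\rho$, $a$, $\mu$ and $|a|\gamma$ costs $o(1)$ in expectation. Finally, $\phi(ag,|a|\gamma)=a^2\phi(g,\gamma)$. ∎

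## A.4 Proof of Lemmas

**Proof of Lemma 1.** The case $g=0$ is trivial. By reflection and translation we may take $g>0$ and $c=-g/2$. We have
$$(y-\Psi)^2=(1-w)(y+g/2)^2+w(y-g/2)^2-w(1-w)g^2.$$
So the excess of $(y-\Psi)^2$ over the minimum equals
$$2g\max\{(1-w)y,\,-wy\}-w(1-w)g^2.$$
Put $e=(|y-z|-\gamma)_+$, so that $y\le z+\gamma+e$ and $-y\le\gamma-z+e$. By (4), $z+\gamma\le2\gamma w$ if $w<1$, and $\gamma-z\le2\gamma(1-w)$ if $w>0$. Hence the maximum is at most $2\gamma w(1-w)+e$. The excess is therefore at most
$$w(1-w)\,g(4\gamma-g)+2ge\le\phi(g,\gamma)+2ge.\qquad∎$$

**Lemma A1.** *Suppose each $h_t:\mathcal X\to[0,1]$ depends only on the first $t-1$ labeled pairs. Let $\widehat\theta_m$ be (5) with every $h_t$ replaced by $m$. Then $\widehat\theta$ is unbiased, and*
$$n\operatorname{Var}\widehat\theta-V_{\rm eff}=n\,\mathbb E(\widehat\theta-\widehat\theta_m)^2\le\frac\rho n\sum_{t=1}^n\mathbb E\|h_t-m\|^2.$$

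*Proof.* Write $P$ and $P_N$ for the population mean and the unlabeled sample mean. Put $d_t=h_t-m$ and $\bar d=n^{-1}\sum_td_t$. Then
$$\widehat\theta_m-\theta^\star=\rho(P_N-P)m+\frac1n\sum_t\{Y_t-m(X_t)+(1-\rho)(m(X_t)-\theta^\star)\},$$
$$\widehat\theta-\widehat\theta_m=\rho(P_N-P)\bar d-\frac\rho n\sum_t\{d_t(X_t)-Pd_t\}.$$
The summands are martingale differences, and the unlabeled terms are centered given the labeled data. This proves unbiasedness.

Using $\rho/N=(1-\rho)/n$, we get $n\operatorname{Var}\widehat\theta_m=V_{\rm eff}$. The covariance of the two displayed quantities is
$$\{\rho^2/N-\rho(1-\rho)/n\}\,\mathbb E\operatorname{Cov}(m,\bar d)=0.$$
Finally,
$$n\,\mathbb E(\widehat\theta-\widehat\theta_m)^2=\rho(1-\rho)\,\mathbb E\operatorname{Var}(\bar d)+\frac{\rho^2}n\sum_t\mathbb E\operatorname{Var}(d_t),$$
and convexity of the variance gives the bound. ∎

**Lemma A2.** *Run Steps 1 and 2 of Algorithm 1 for $t\le k\le n$, with a radius $\gamma:\mathcal X\to(0,2]$. The values of the $K$ pilots at time $t$ may depend on $X_1,\dots,X_k$ and $Y_1,\dots,Y_{t-1}$. Select one pilot as a function of $X_1,\dots,X_k$, and let $\varepsilon_t=|z_t-m(X_t)|$ be its errors. Let $|\lambda|\le\rho n$ and $\nu=\operatorname{Var}(m-g_\lambda\mathbf 1_{\mathcal S})$. Then*
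$$\sum_{t\le k}\mathbb E(F_t-m(X_t))^2-C\log(Kn)$$
*is at most each of the following:*

*(i) $\sum_t\mathbb E\varepsilon_t^2$;*

*(ii) $k\nu+2\sum_t\mathbb E\phi(g_\lambda(X_t),\varepsilon_t)$;*

*(iii) $k\nu+k\,\mathbb E\phi(g_\lambda,\gamma)$, provided $\varepsilon_t\le\gamma(X_t)$ for all $t$.*

*Proof.* Condition on the covariates and write $m_t=m(X_t)$. For an expert $i$ with forecast $H_{it}$, put $\Delta_{it}=H_{it}-F_t$ and
$$D_{it}=(Y_t-F_t)^2-(Y_t-H_{it})^2=2(Y_t-F_t)\Delta_{it}-\Delta_{it}^2.$$
Let $u_{it}=2\eta(m_t-F_t)\Delta_{it}$. Then $|u_{it}|\le1/2$ and $u_{it}^2\le4\eta^2\Delta_{it}^2$. Since $\eta-2\eta^2\sigma^2=4\eta^2$, Assumption 1 gives
$$\mathbb E[e^{\eta D_{it}}\mid Y_1,\dots,Y_{t-1}]\le e^{u_{it}-4\eta^2\Delta_{it}^2}\le e^{u_{it}-u_{it}^2}\le1+u_{it}.$$
The weights at time $t$ are proportional to $\exp(\eta\sum_{s<t}D_{is})$, and the weighted mean of $u_{it}$ is zero. So $\sum_i\exp(\eta\sum_{s\le t}D_{is})$ is a supermartingale. It starts at the number of experts, which is at most $CKn^4$. By Jensen's inequality, for every $i$ and conditionally on the covariates,
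$$\sum_t\mathbb E\{(F_t-m_t)^2-(H_{it}-m_t)^2\}=\sum_t\mathbb ED_{it}\le C\log(Kn).\tag{16}$$
In particular $i$ may depend on the covariates. Taking the selected pilot proves (i).

Parts (ii) and (iii) are trivial if $\nu>1$, so assume $\nu\le1$. Round $\lambda/\rho$ and $\mathbb E(m-g_\lambda\mathbf 1_{\mathcal S})$ to the nearest grid values $b$ and $c$. Then
$$\mathbb E\min\{(m-c)^2,(m-c-bf)^2\}\le\|m-c-bf\mathbf 1_{\mathcal S}\|^2\le(\sqrt\nu+1/n)^2\le\nu+3/n.$$
Apply (16) to the two experts built from $(b,c)$ and the selected pilot. Clipping does not increase their distance to $m_t$. Put $g=bf(X_t)$. By Lemma 1, their squared errors exceed the pointwise minimum by at most $2\phi(g,\varepsilon_t)$ and, under the proviso in (iii), by at most $\phi(g,\gamma(X_t))$. Replacing $bf$ by $g_\lambda$ in $\phi$ costs $C/n$ per round. The total rounding cost is at most $Ck/n\le C$. ∎

A class $\mathcal H\subset\{-,+,*\}^q$ *shatters* a set of coordinates if every $\pm$ pattern on that set occurs in $\mathcal H$. A vector in $\{-,+\}^q$ *completes* $h\in\mathcal H$ if it agrees with $h$ wherever $h\ne*$.

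**Lemma A3 (Alon et al., 2021).** *If $\mathcal H$ shatters no set of more than $d$ coordinates, there is a family of at most $2^{d\log_2^2(q+1)}$ sign vectors that contains a completion of every $h\in\mathcal H$.*

*Proof.* For $\mathcal G\subset\mathcal H$, let $s(\mathcal G)$ count the sets that $\mathcal G$ shatters. Then $s(\mathcal H)\le(q+1)^d$, and $s(\mathcal G)\ge1$ if $\mathcal G$ is nonempty. Put $\mathcal G_{i,\pm}=\{h\in\mathcal G:h_i=\pm\}$. A set shattered by either subclass omits $i$ and is shattered by $\mathcal G$. If both subclasses shatter it, then $\mathcal G$ also shatters its union with $\{i\}$. Thus
$$s(\mathcal G)\ge s(\mathcal G_{i,+})+s(\mathcal G_{i,-}).$$

Given $h$, start from $\mathcal G=\mathcal H$ and scan the coordinates. At coordinate $i$, guess the sign with the larger value of $s(\mathcal G_{i,\pm})$, with ties going to $+$. If $h_i$ is the opposite sign, output $h_i$ and replace $\mathcal G$ by $\mathcal G_{i,h_i}$. Otherwise output the guess.

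The output completes $h$. Each replacement at least halves $s(\mathcal G)$ and keeps $h\in\mathcal G$, so there are at most $d\log_2(q+1)$ replacements. Their positions determine the output. Hence there are at most $(q+1)^{d\log_2(q+1)}$ outputs. ∎

**Lemma A4.** *(a) Let $d=\operatorname{fat}_\gamma(\mathcal M)<\infty$ and $k\le n$. For any $x_1,\dots,x_k$ there is a list of at most $2^{d\log_2^2(n^2+1)}$ vectors in $[0,1]^k$ with the following property. For every $m\in\mathcal M$, some vector $z$ in the list satisfies $|z_t-m(x_t)|\le\gamma(x_t)+1/n$ for all $t$.*

*(b) Let $0<\gamma<\gamma_*(u)$ and let $j>1/\gamma$ be an integer. There are $2j$ distinct points in $\{|f-u|<1/j\}$, and numbers $a,a'\in[0,1]$ with $a'-a\ge2\gamma$, with the following property. For every subset $T$ of the points, some $m_T\in\mathcal M$ takes values in $[a'-1/j,a']$ on $T$ and in $[a,a+1/j]$ on the other points.*

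*Proof.* (a) Use the coordinates $(t,l)$ with $1\le t\le k$ and $1\le l\le n$. Give $m$ the symbol $+$ if $m(x_t)\ge l/n+\gamma(x_t)$, the symbol $-$ if $m(x_t)\le l/n-\gamma(x_t)$, and $*$ otherwise.

Two coordinates with the same point and levels $l\le l'$ cannot carry the pattern $(-,+)$. So a shattered set of coordinates consists of distinct points, and these points are $\gamma$-shattered. Lemma A3 therefore applies with this $d$ and $q\le n^2$.

For each sign vector it provides, let $nz_t$ be the number of levels $l$ with sign $+$ at $(t,l)$. In a completion of the pattern of $m$, every $l\le n(m(x_t)-\gamma(x_t))$ has sign $+$, and every $l\ge n(m(x_t)+\gamma(x_t))$ has sign $-$. This gives the stated accuracy.

(b) Take a $\gamma$-shattered set $x_1,\dots,x_D$ in $\{|f-u|<1/j\}$, with $D$ large. Partition $[0,1]$ into $j$ intervals of length $1/j$. Use as coordinates the triples $(i,I,I')$ in which $I$ and $I'$ are such intervals with $\sup I'-\inf I\ge2\gamma$. In particular $I\ne I'$. Give $m$ the symbol $-$ if $m(x_i)\in I$, the symbol $+$ if $m(x_i)\in I'$, and $*$ otherwise.

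Any two of the $2^D$ shattering functions differ by at least $2\gamma$ at some $x_i$. They therefore have opposite signs at some coordinate, and no completion serves both. If $d'$ is the largest size of a shattered set of coordinates, Lemma A3 gives
$$D\le d'\log_2^2(Dj^2+1).$$
For large $D$ this forces $d'\ge2j^3$. Then $2j$ of the shattered coordinates share the same pair $(I,I')$. Take their points, with $a=\inf I$ and $a'=\sup I'$. ∎

**Lemma A5.** *Let $N\ge3n$, and let $x_0,\dots,x_{2J}$ be distinct points with $g_\lambda(x_i)=g$ for $i\ge1$. Suppose that for all $\mu\in[1/4,1/2]$ and $\mathcal S\subset\{x_1,\dots,x_{2J}\}$, some $m\in\mathcal M$ equals $\mu+g\mathbf 1_{\mathcal S}$ on $\{x_0,\dots,x_{2J}\}$. Let $Q\in(0,1]$ satisfy $g^2(1+nQ/J)\le\sigma^2$. Give mass $1-Q$ to $x_0$ and mass $Q/(2J)$ to each other point, and let $Y\mid X\sim\mathcal N(m(X),\sigma^2)$.*

*Then $V(\lambda,\mathcal S)=V_{\rm eff}$ under each of these laws. For every estimator there is a pair $(\mu,\mathcal S)$ with*
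$$n\,\mathbb E(\widehat\theta-\theta^\star)^2-V(\lambda,\mathcal S)\ge g^2Q/16-C/n.$$

*Proof.* By (2) and $\rho\ge3/4$,
$$V(\lambda,\mathcal S)=V_{\rm eff}=\sigma^2+(1-\rho)\operatorname{Var}(m)\le\sigma^2+\operatorname{Var}(m)/4.$$
Group $x_1,\dots,x_{2J}$ into $J$ pairs. Let $\mathcal S$ contain one point of each pair, chosen by independent uniform signs $\xi_1,\dots,\xi_J$. Then $\theta^\star=\mu+gQ/2$ and $\operatorname{Var}(m)\le g^2Q/2$. Hence $V(\lambda,\mathcal S)\le\sigma^2+g^2Q/8$.

If $\xi$ were observed, the score for $\mu$ would be $U=\sigma^{-2}\sum_i\{Y_i-\mu-g\mathbf 1_{\mathcal S}(X_i)\}$. In the mixture over $\xi$ the score is $\mathbb E(U\mid\text{data})$. The Fisher information is therefore
$$I=n/\sigma^2-\mathbb E\operatorname{Var}(U\mid\text{data}).$$
Let $n_j$ be the number of labeled covariates in pair $j$, and let $D_j$ be the difference of the counts at its two points. For fixed $\mu$, the $\xi_j$ are independent given the data. So
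$$\operatorname{Var}(U\mid\text{data})=\frac{g^2}{4\sigma^4}\sum_jD_j^2\operatorname{Var}(\xi_j\mid\text{data}).$$

Put $s_j=n_jg^2/(4\sigma^2)$. Given the covariates, $\xi_j\mathbb E(\xi_j\mid\text{data})$ has the law of $\tanh(s_j+\sqrt{s_j}Z)$ with $Z$ standard normal. Its mean is at most $s_j$, because $\tanh$ is odd and 1-Lipschitz. Hence, given the covariates, $\operatorname{Var}(\xi_j\mid\text{data})$ has mean at least $1-s_j$.

Also $\mathbb E(D_j^2\mid n_j)=n_j$, $\mathbb En_j=nQ/J$ and $\mathbb En_j^2\le(nQ/J)(1+nQ/J)$. It follows that
$$\mathbb E\operatorname{Var}(U\mid\text{data})\ge\frac{g^2nQ}{4\sigma^4}\Big(1-\frac{g^2(1+nQ/J)}{4\sigma^2}\Big)\ge\frac{3g^2nQ}{16\sigma^4}.$$

Give $\mu$ a fixed smooth prior on $[1/4,1/2]$ that vanishes at the endpoints and has finite Fisher information $I_0$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $1/(\sup_\mu I+I_0)$. Using $1/(1+x)\ge1-x$ for $x>-1$,
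$$\frac n{\sup_\mu I+I_0}\ge\sigma^2+\frac{3g^2Q}{16}-\frac{I_0\sigma^4}n.$$
Subtracting $\sigma^2+g^2Q/8$ proves the lemma. ∎

**Remark.** Let $\mathcal X$ have $d=2J+1$ points, let $f\equiv1$ and let $\mathcal M=[0,1]^{\mathcal X}$. Suppose $g=\lambda/\rho$ satisfies $0<|g|\le\min(1/4,\sigma/2)$. With $\gamma=|g|/4$ we have $\operatorname{fat}_\gamma(\mathcal M)=d$ and $\phi(g,\gamma)=0$. For $N\ge3n$ and large $n$, Lemma A5 with $Q=\sigma^2J/(2ng^2)$ gives an excess risk of at least $(\sigma^2J/32-C)/n$. So the remainder in (8) must grow linearly in $d$.
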